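# On the Switching Points of Parabolic Boundary Controls: Smooth, Strictly Compatible, Nearly Reachable Targets Force Chattering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the heating of a plate through a Robin boundary condition, with bounds on the control and on the thermal stress, and with an $L_2$ objective at the final time $T$. The target is assumed to be of class $C^{1,\beta}$ at the heated face, $0<\beta\le1$, and strictly compatible with the constraints there. We prove that if the optimal error is positive but below a threshold, then the switching points of every optimal control accumulate at $T$. At least $(\beta/(4\pi^2)-o(1))\log^2(1/\tau)$ of them occur before $T-\tau$. For such targets and any positive error, this behaviour is the only alternative to a final interval without switching, and it persists under small perturbations. The threshold theorem also holds for the uniform heating of a smooth body in any dimension by one scalar control, under control bounds alone.

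## 1. Introduction

One purpose of maximum principles for continuous linear programs is to reduce a control problem to the computation of switching points. TRÖLTZSCH [8, 9] carried this out for the following heating problem:

$$\int_0^1\big(w(T,x)-z(x)\big)^2dx=\min!\tag{1.1}$$

subject to

$$w_t=w_{xx},\quad w(0,x)=w_{\rm in}(x),\quad w_x(t,0)=0,\quad w_x(t,1)=\alpha[u(t)-w(t,1)],\tag{1.2}$$

$$|u(t)-w(t,1)|\le c,\qquad 0\le u(t)\le1\qquad\text{a.e. on }[0,T].\tag{1.3}$$

Here $\alpha,c,T>0$. We allow any $w_{\rm in}\in C[0,1]$ with $0\le w_{\rm in}\le1$; in [9] it is zero. The first constraint in (1.3) bounds the thermal stress. It is redundant for $c\ge1$, so the classical problem with control bounds only is included. Let $d$ denote the optimal error, that is, the square root of the minimum in (1.1).

Theorem 4.1 of [9] states that for $d>0$ a piecewise continuous optimal control has no interval on which all constraints are inactive. Two questions remain. Is the number of pieces finite? If it can be infinite, does this happen for the targets one meets in practice?

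Under control bounds alone, the switching points can accumulate only at $T$; see TRÖLTZSCH and WACHSMUTH [10] and the literature quoted there. Whether they ever do so with $d>0$ was open until CHRISTOF [3] gave an example in 2025, with a target constructed for the purpose.

We shall show that accumulation is the rule whenever the heating is accurate. Suppose, for instance, that $z\in C^2[0,1]$ and

$$|z'(1)|<\alpha c,\qquad 0<z(1)+z'(1)/\alpha<1.\tag{1.4}$$

Condition (1.4) says that $z$ satisfies the boundary condition at $x=1$ for a control value strictly inside the constraints. Then **there is $\varepsilon>0$ such that, for $0<d<\varepsilon$, every optimal control has infinitely many switching points** (Theorem 4.2). The threshold is uniform for $T$ bounded away from zero. Every constant target between $0$ and $1$ is covered.

Under the same assumptions, the number of switching points before $T-\tau$ is at least

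$$\Big(\frac1{4\pi^2}-o(1)\Big)\log^2\frac1\tau .$$

For such $z$ and any $d>0$, either this bound holds or there is a final interval without switching (Theorem 4.3). In particular, the geometric accumulation known from Fuller's problem cannot occur at $T$.

The difficulty is that a final interval without switching violates no local optimality condition. Indeed, it occurs whenever $w(T,1)\ne z(1)$. We must therefore show that a small error in $L_2$ forces the exact equality $w(T,1)=z(1)$. For this we derive a differential inequality for a scale invariant mean of the switching function. Once the mean is small on one time scale, it decays on all smaller scales.

Section 2 supplies the maximum principle. Section 3 contains the differential inequality and its consequences. These are applied to the plate in Section 4 and to bodies of arbitrary shape in Section 5.

## 2. The maximum principle

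We write $y(t)=w(t,1)$ and use the flux $q=\alpha(u-y)$ as the variable. With $\lambda_n=n^2\pi^2$, put

$$G(t,x)=\frac1{\sqrt{\pi t}}\sum_{j\in\mathbb Z}e^{-(1-x+2j)^2/4t}=1+2\sum_{n\ge1}(-1)^n\cos(n\pi x)e^{-\lambda_nt},\qquad k(t)=G(t,1).$$

The state is

$$w(t,x)=w_N(t,x)+\int_0^tG(t-t',x)\,q(t')\,dt',\tag{2.1}$$

where $w_N$ is the solution with initial value $w_{\rm in}$ and insulated faces. The constraints (1.3) become

$$q_-(y)\le q\le q_+(y),\qquad q_-(y)=-\alpha\min(c,y),\quad q_+(y)=\alpha\min(c,1-y).\tag{2.2}$$

Feasible states satisfy $0\le w\le1$. Hence $|q|\le\alpha$ and $q_+(y)-q_-(y)\ge\alpha\min(c,1)$.

The feasible fluxes form a convex, weakly compact subset of $L_2(0,T)$ containing $q=0$. Thus an optimal control exists, and the optimal residual $r=w(T,\cdot)-z$ is unique. From now on $u,w,y,q$ refer to an optimal solution, unless stated otherwise.

It is convenient to measure time backwards, $s=T-t$. Define

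$$\psi_0(s)=\int_0^1G(s,x)\,r(x)\,dx .$$

Since $\int_0^1G(s,x)G(\sigma,x)\,dx=k(s+\sigma)$, we have

$$|\psi_0(s)|\le k(2s)^{1/2}\|r\|_2\le Cs^{-1/4}\|r\|_2\qquad(0<s\le1).\tag{2.3}$$

Our main results use two assumptions on the target.

**(A1)** There are $z_1,\theta\in\mathbb R$, $L_0\ge0$ and $\beta\in(0,1]$ such that
$$|z(x)-z_1-\theta(x-1)|\le L_0(1-x)^{1+\beta}\quad\text{a.e. on }(0,1).$$

**(A2)** *(strict compatibility)* There is $m_0>0$ such that
$$q_-(z_1)+m_0\le\theta\le q_+(z_1)-m_0 .$$

For $z\in C^2[0,1]$, (A1) holds with $\beta=1$, and (A2) is (1.4). Neither assumption is needed in the rest of this section.

The next theorem rests on the existence of multipliers in $L_2$. Results of this kind are known for bottleneck constraints; compare BERGOUNIOUX and TRÖLTZSCH [2]. We give a direct proof for (1.3).

**Theorem 2.1:** *Let $d>0$. There are $\psi,g\in L_2(0,T)$ with*

$$\psi(s)=\psi_0(s)+\int_0^sk(s-\sigma)g(\sigma)\,d\sigma,\qquad|g|\le\alpha|\psi|,\tag{2.4}$$

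*such that, almost everywhere, $q(t)=q_-(y(t))$ if $\psi(T-t)>0$, and $q(t)=q_+(y(t))$ if $\psi(T-t)<0$.*

Proof: For arbitrary $\hat q\in L_2(0,T)$, let $\hat w,\hat y$ be given by (2.1), and put

$$\Gamma(\hat q)=\big(\hat q-\alpha c,\ -\hat q-\alpha c,\ \hat q+\alpha\hat y-\alpha,\ -\hat q-\alpha\hat y\big).$$

Feasibility means $\Gamma(\hat q)\le0$.

Let $\Pi$ be the projection of $\mathbb R$ onto $[0,1]$. Define $\tilde q(t)$ as the projection of $\hat q(t)$ onto $[q_-(\Pi\tilde y(t)),q_+(\Pi\tilde y(t))]$, where $\tilde w,\tilde y$ belong to $\tilde q$. This is a Volterra equation with Lipschitz nonlinearity, so it has a unique solution. We have $\tilde q\le0$ where $\tilde y>1$, and $\tilde q\ge0$ where $\tilde y<0$. Testing the heat equation with $(\tilde w-1)_+$ and $(-\tilde w)_+$ gives $0\le\tilde w\le1$. Thus $\tilde q$ is feasible. Moreover,

$$|\tilde q-\hat q|\le\sum_i\Gamma_i(\hat q)_++2\alpha\,k*|\tilde q-\hat q|,$$

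and Gronwall's inequality yields $\|\tilde q-\hat q\|_2\le C\|\Gamma(\hat q)_+\|_2$.

The functional $J(\hat q)=\|\hat w(T,\cdot)-z\|_2$ is Lipschitz on $L_2(0,T)$. Hence $q$ minimizes the convex continuous functional $J+C'\|\Gamma_+\|_2$ on the whole space, if $C'$ is large. The sum and chain rules for subdifferentials give $\mu_1,\dots,\mu_4\ge0$ in $L_2(0,T)$ with $\mu_i\Gamma_i(q)=0$ and

$$\psi_0(T-t)+(\mu_1-\mu_2+\mu_3-\mu_4)(t)+\alpha\int_t^Tk(t'-t)(\mu_3-\mu_4)(t')\,dt'=0 .$$

Put $\psi(s)=(\mu_2+\mu_4-\mu_1-\mu_3)(T-s)$ and $g(s)=\alpha(\mu_3-\mu_4)(T-s)$. An upper and a lower constraint are never active together, so $(\mu_1+\mu_3)(\mu_2+\mu_4)=0$. All assertions follow. ∎

**Corollary 1:** *If $d>0$, there is no interval on which $\psi$ vanishes almost everywhere.*

Proof: Put $r_n=(-1)^n\int_0^1r(x)\cos(n\pi x)\,dx$ and

$$b_n(s)=r_ne^{-\lambda_ns}+\int_0^se^{-\lambda_n(s-\sigma)}g(\sigma)\,d\sigma .\tag{2.5}$$

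Then $\psi=b_0+2\sum_{n\ge1}b_n$ in $L_1(0,T)$. Suppose $\psi=0$ on $(s_1,s_2)$, where $s_1>0$. Then $g=0$ there, and uniqueness for Dirichlet series gives $b_n(s_1)=0$ for all $n$. Hence

$$b_n(s)=-\int_s^{s_1}e^{\lambda_n(\sigma-s)}g(\sigma)\,d\sigma\qquad(s<s_1).\tag{2.6}$$

We now use the usual spectral gap argument for backward uniqueness. Let $\Lambda=\pi^2(j+\frac12)^2$ and $\|f\|_\Lambda=\int_0^{s_1}e^{\Lambda s}|f|\,ds$. By (2.6) for $n\le j$ and (2.5) for $n>j$,

$$\|\psi\|_\Lambda\le\big(d+\alpha\|\psi\|_\Lambda\big)\sum_{n\ge0}\frac2{|\lambda_n-\Lambda|}.$$

The sum is $O(j^{-1}\log j)$. Letting $j\to\infty$, we find $\psi=g=0$ on $(0,s_1)$. Then all $r_n$ vanish, contrary to $d>0$. ∎

We call $t\in(0,T)$ a *switching point* if $u$ does not agree a.e. with a continuous function on any neighbourhood of $t$.

**Corollary 2:** *Let $d>0$. On an open interval without switching points, either $q=q_+(y)$ throughout or $q=q_-(y)$ throughout.*

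Proof: On such an interval $q$ is continuous. By Corollary 1 it equals one of the two bounds on a dense set. The bounds are continuous and stay a positive distance apart. ∎

Thus an isolated switching point is a jump from one bound in (2.2) to the other. A continuous passage between $u=1$ and $u=y+c$, for example, is not counted.

## 3. A relay equation

Near the final time the maximum principle reduces to the following problem. Fix $\kappa\in(\frac12,1)$, $L>0$ and numbers $0<m\le m_\pm\le M$. Let $v:[0,\infty)\to[-m_-,m_+]$ be measurable with bounded support, let $p_0\in\mathbb R$, and put

$$p(s)=p_0+\int_0^\infty\big[(s+\sigma)^{-1/2}-\sigma^{-1/2}\big]v(\sigma)\,d\sigma .\tag{3.1}$$

Throughout this section we assume that, for almost all $s>0$,

$$v(s)=-m_-\ \text{ if }\ p(s)>Ls^\kappa,\qquad v(s)=m_+\ \text{ if }\ p(s)<-Ls^\kappa .\tag{3.2}$$

Nothing is required on the set $Z=\{s:|p(s)|\le Ls^\kappa\}$. This tolerance will absorb all terms of lower order.

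The function $p$ is bounded, and

$$|p(s)-p_0|\le2M\sqrt s,\qquad|p^{(j)}(s)|\le C_jM\,s^{1/2-j}\quad(j\ge1).\tag{3.3}$$

Let $h(p)=\max(m_-p,\,-m_+p)$, so that $m|p|\le h(p)\le M|p|$. By (3.2), almost everywhere,

$$|h(p)+pv|\le2M|p|\,\mathbf 1_Z,\qquad|(h(p))'+p'v|\le2M|p'|\,\mathbf 1_Z .\tag{3.4}$$

For $a>0$ put $v_a(s)=v(as)$ and $p_a(s)=a^{-1/2}p(as)$. This scaling preserves the form of (3.1). With $\rho(s)=1/(1+s)$, define

$$E(a)=\int_0^\infty\rho^2\,h(p_a)\,ds,\qquad F_a(\lambda)=\int_0^\infty e^{-\lambda s}\rho(s)v_a(s)\,ds .$$

We regard $F_a$ as an element of the real Hilbert space $\mathcal H$ with norm

$$\|F\|^2=\frac1{4\sqrt\pi}\int_0^\infty\big(\lambda^{-1/2}+4\lambda^{1/2}\big)F(\lambda)^2\,d\lambda .$$

Note that $\|F\|_{L_2}\le C\|F\|$ and $\int_0^\infty\lambda^{-1/2}|F|\,d\lambda\le C\|F\|$.

The first lemma shows that $p$ varies little on $Z$, however often it enters that set. The proof uses polynomial approximation in the manner of YOMDIN [11].

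**Lemma 3.1:** *For $0<\gamma<\kappa-\frac12$ there is $C=C(M,L,\kappa,\gamma)$ such that*

$$\int_{Z\cap[t,2t]}|p'|\,ds\le Ct^{1/2+\gamma}\qquad(t>0).$$

Proof: For $t\ge1$ use (3.3). For $t<1$ put $e=t^{\kappa-1/2}$, and fix an integer $j\ge2$. Divide $[1,2]$ into at most $2e^{-1/j}$ intervals of length at most $e^{1/j}$.

On each interval, the Taylor polynomial $P$ of $p_t$ of degree $j-1$ satisfies $|p_t-P|\le Ce$ and $\int|p_t'-P'|\le Ce$, by (3.3). If $ts\in Z$, then $|P(s)|\le C'e$. Since $P$ has at most $j$ intervals of monotonicity, its variation on $\{|P|\le C'e\}$ is at most $2jC'e$. Summing, we obtain

$$\int_1^2|p_t'(s)|\,\mathbf 1_Z(ts)\,ds\le Ce^{1-1/j}.$$

Choose $j$ with $(\kappa-\frac12)(1-\frac1j)\ge\gamma$. ∎

Next we multiply the relay output $v$ by the derivative of its input, as in POPOV's stability theory [7]. With the weight $\rho$, the resulting quadratic form is positive.

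**Lemma 3.2:** *For $0<\gamma<\kappa-\frac12$ there is $C=C(M,L,\kappa,\gamma)$ such that*

$$h(p_a(0))+\|F_a\|^2\le E(a)+Ca^\gamma\qquad(a>0).\tag{3.5}$$

Proof: Put $f=\rho v_a$. We have $p_a'(s)=-\frac12\int(s+\sigma)^{-3/2}v_a(\sigma)\,d\sigma$ and

$$\rho(s)+\rho(\sigma)=(s+\sigma+2)\rho(s)\rho(\sigma).$$

Symmetrization gives

$$-\int_0^\infty\rho\,p_a'v_a\,ds=\frac14\iint\big[(s+\sigma)^{-1/2}+2(s+\sigma)^{-3/2}\big]f(s)f(\sigma)\,ds\,d\sigma=\|F_a\|^2 .$$

In the last step we used

$$t^{-1/2}=\pi^{-1/2}\int_0^\infty\lambda^{-1/2}e^{-\lambda t}d\lambda,\qquad t^{-3/2}=2\pi^{-1/2}\int_0^\infty\lambda^{1/2}e^{-\lambda t}d\lambda .$$

On the other hand, integration by parts gives

$$\int_0^\infty\rho\,(h(p_a))'\,ds=E(a)-h(p_a(0)).$$

By (3.4), $\|F_a\|^2$ and $E(a)-h(p_a(0))$ therefore differ by at most

$$2Ma^{-1/2}\int_Z\frac a{a+s}\,|p'(s)|\,ds .$$

Apply Lemma 3.1 on the intervals $[2^ia,2^{i+1}a]$, $i\in\mathbb Z$. Since $0<\frac12+\gamma<1$, the resulting series converges and gives the bound $Ca^\gamma$. ∎

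Inequality (3.5) bounds a quadratic quantity by a linear one. We also need an estimate in the opposite direction, with a small constant.

**Lemma 3.3:** *For every $\eta>0$ there is $C_\eta$, depending only on $\eta$, such that*

$$\Big|\int_0^\infty\rho^3p_av_a\,ds\Big|\le\eta\|F_a\|^2+C_\eta\Big(|p_a(0)|+\int_1^2|p_a|\,ds\Big)^2.\tag{3.6}$$

Proof: Write $F=F_a$. The Laplace transform of $v_a=(1+s)\rho v_a$ is $F-F'$. Therefore

$$p_a(s)-p_a(0)=\pi^{-1/2}\int_0^\infty\lambda^{-1/2}(e^{-\lambda s}-1)(F-F')\,d\lambda=(SF)(s),$$

where, after integration by parts,

$$(SF)(s)=\pi^{-1/2}\int_0^\infty\lambda^{-1/2}F(\lambda)\Big[e^{-\lambda s}-1-se^{-\lambda s}+\frac{1-e^{-\lambda s}}{2\lambda}\Big]d\lambda .$$

The bracket is bounded by $1+2s$. Thus this formula defines a bounded operator $S:\mathcal H\to L_1(1,2)$.

a) *$S$ is injective.* Let $F\in\mathcal H$ and $SF=0$ on $(1,2)$. By analyticity, $SF=0$ for all $s>0$. Differentiating in $s$ and putting $W=\lambda^{1/2}F$, we get

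$$s\int_0^\infty e^{-\lambda s}W\,d\lambda=\int_0^\infty e^{-\lambda s}\Big(1+\frac1{2\lambda}\Big)W\,d\lambda .$$

By uniqueness of the Laplace transform, $W$ is a primitive of $(1+\frac1{2\lambda})W$. Hence $F=\text{const}\cdot e^\lambda$, and $F\in\mathcal H$ forces $F=0$.

b) *A weakly continuous quadratic form.* For $F\in\mathcal H$ put

$$Y(\lambda)=\int_0^\infty te^{-t}F(\lambda+t)\,dt,\qquad\text{so that}\qquad Y'(\lambda)=\int_0^\infty(t-1)e^{-t}F(\lambda+t)\,dt .$$

Define

$$(RF)(\lambda)=Y(\lambda)-Y(0)+Y'(\lambda)-\frac{Y(\lambda)-Y(0)}{2\lambda},\qquad Q(F)=\pi^{-1/2}\int_0^\infty\lambda^{-1/2}F\cdot RF\,d\lambda .$$

If $F=F_a$, then $Y$ is the Laplace transform of $\rho^3v_a$. Fubini's theorem therefore gives

$$\int_0^\infty\rho^3p_av_a\,ds=p_a(0)Y(0)+Q(F_a).\tag{3.7}$$

Both $Y$ and $Y'$ are bounded by $C\|F\|$. Hence $F\mapsto(RF)(\lambda)$ is a linear functional on $\mathcal H$ whose norm is bounded independently of $\lambda$. By the Cauchy–Schwarz inequality,

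$$|Q(F)|\le C\|F\|\Big(\int_0^\infty\frac{(RF)(\lambda)^2}{\lambda^{1/2}+\lambda^{3/2}}\,d\lambda\Big)^{1/2}.$$

The weight in the last integral is integrable. So $Q$ is bounded on the unit ball, and dominated convergence shows that $Q(F_j)\to0$ whenever $F_j\rightharpoonup0$.

c) We claim that $|Q(F)|\le\frac\eta2\|F\|^2+C_\eta\|SF\|_{L_1(1,2)}^2$ on $\mathcal H$. Otherwise there are unit vectors $F_j$ with $|Q(F_j)|>\frac\eta2+j\|SF_j\|_{L_1(1,2)}^2$. Then $SF_j\to0$, so $F_j\rightharpoonup0$ by a). This contradicts b).

Finally, $|p_a(0)Y(0)|\le\frac\eta2\|F_a\|^2+C_\eta\,p_a(0)^2$, and (3.6) follows from (3.7). ∎

We can now prove the statement on which the rest of the paper depends.

**Theorem 3.4:** *Let $0<\nu<\kappa-\frac12$. There are $\varepsilon_0,a_0,C>0$, depending only on $m,M,L,\kappa,\nu$, with the following property. If $E(b)\le\varepsilon_0$ for one $b\in(0,a_0]$, then $p_0=0$ and*

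$$E(a)+\|F_a\|^2\le C(a/b)^\nu\qquad(0<a\le b).\tag{3.8}$$

Proof: Choose $\gamma\in(\nu,\kappa-\frac12)$ and $\eta>0$ with $\frac12-8\eta>\nu$. Since $E(a)=a^{1/2}\int_0^\infty h(p(s))(s+a)^{-2}ds$, the function $E$ is continuously differentiable, and

$$aE'(a)=\tfrac12E(a)-2\int_0^\infty\rho^3h(p_a)\,ds .\tag{3.9}$$

Let $a\le1$ and $X=E(a)+C_1a^\gamma$, with $C_1$ sufficiently large. Lemma 3.2 gives $\|F_a\|^2\le X$ and $|p_a(0)|\le X/m$. Also $\int_1^2|p_a|\le9X/m$. Now the first inequality in (3.4) and Lemma 3.3 yield

$$\int_0^\infty\rho^3h(p_a)\,ds\le\eta X+C_2X^2+C_1a^\gamma .\tag{3.10}$$

Choose $\varepsilon_0$ with $4C_2\varepsilon_0\le\eta$. Then choose $a_0\le1$ with $C_1a_0^{\gamma-\nu}\le\eta\varepsilon_0$.

Put $\Delta(a)=E(a)-\varepsilon_0(a/b)^\nu$. At a zero $a\le b$ of $\Delta$ we have $\varepsilon_0a^\nu\le E(a)\le\varepsilon_0$. Hence $C_1a^\gamma\le\eta E(a)$ and $X\le2E(a)$. The right side of (3.10) is then at most $4\eta E(a)$, and (3.9) gives

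$$aE'(a)\ge(\tfrac12-8\eta)E(a)>\nu E(a).$$

Thus $\Delta'>0$ at every zero of $\Delta$ in $(0,b]$. Since $\Delta(b)\le0$, it follows that $\Delta\le0$ on $(0,b]$.

Lemma 3.2 now gives (3.8) and $a^{-1/2}h(p_0)\le C(a/b)^\nu$. Letting $a\to0$, we obtain $p_0=0$. ∎

The next theorem shows that the smallness condition is met unless $p$ keeps one sign near $s=0$. It is Popov's frequency argument in logarithmic time.

**Theorem 3.5:** *If $\liminf_{s\to0}|p(s)|/\sqrt s=0$, then $E(a)\to0$ as $a\to0$.*

Proof: Clearly $p_0=0$. Put $P(\xi)=e^{-\xi/2}p(e^\xi)$ and $V(\xi)=v(e^\xi)$. Then $|P|\le2M$, and (3.1) reads $P=-K*V$ with

$$K(\xi)=e^{-\xi/2}\big(1-(1+e^\xi)^{-1/2}\big).$$

The kernel and its derivatives are $O(e^{-|\xi|/2})$. The beta integral and the reflection formula give

$$\hat K(\omega)=\int Ke^{-i\omega\xi}d\xi=\frac{\sqrt\pi\,\Gamma(1+i\omega)}{\Gamma(\frac32+i\omega)\cosh\pi\omega}=\frac1{\cosh\pi\omega}\int_0^\infty\frac{e^{-i\omega t}\,e^{-t}}{\sqrt{1-e^{-t}}}\,dt .$$

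The function $e^{-t}(1-e^{-t})^{-1/2}$ is positive and strictly decreasing, so its sine transform is positive for $\omega>0$. Its first moment is finite and positive. Consequently

$$\operatorname{Re}\big(i\omega\hat K(\omega)\big)=\omega^2\ell(\omega)$$

with a continuous function $\ell>0$ on $\mathbb R$.

For $e^\xi\notin Z$ we have $-P'V=(h(P))'$. The integral of $|P'|$ over $\{\xi<0:e^\xi\in Z\}$ is finite, by Lemma 3.1 and the definition of $Z$. Hence $\int_{-n}^0(K'*V)V\,d\xi$ is bounded independently of $n$.

Replacing $V$ by $V_n=V\mathbf 1_{(-n,0)}$ in the convolution changes this integral by a bounded amount, since $\int|\xi K'|<\infty$. By Plancherel's theorem,

$$\sup_n\int\omega^2\ell(\omega)|\hat V_n(\omega)|^2d\omega<\infty .$$

Let $\chi$ be a Schwartz function whose Fourier transform has compact support. The last bound and Fatou's lemma show that $\chi*K'*(V\mathbf 1_{(-\infty,0)})$ is in $L_2(\mathbb R)$. This function is Lipschitz, so it tends to zero at $-\infty$. Since $\chi*K'$ can be taken arbitrarily close to $K'$ in $L_1$, we conclude that $P'(\xi)\to0$ as $\xi\to-\infty$.

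Take $\xi_j\to-\infty$ with $P(\xi_j)\to0$. Then $P(\xi_j+\cdot)\to0$ pointwise, and $E(e^{\xi_j})\to0$ by dominated convergence. Now apply Theorem 3.4. ∎

It remains to convert the decay of $F_a$ into a number of jumps. We use Blaschke products, following the idea of NEWMAN's lower bound for rational approximation of $|x|$ in [6].

**Theorem 3.6:** *Suppose that $\|F_a\|^2=O(a^\nu)$ as $a\to0$, where $0<\nu<\frac12$, and fix $\delta'>0$. If on $(\tau,\delta')$ the function $v$ takes only the values $m_+$ and $-m_-$ and has $N$ jumps, then*

$$N\ge\Big(\frac\nu{2\pi^2}-o(1)\Big)\log^2\frac1\tau\qquad(\tau\to0).$$

Proof: Let $s_1,\dots,s_N$ be the jumps, and put $B(s)=\prod_n\frac{s-s_n}{s+s_n}$. Then $vB$ has one sign on $(\tau,\delta')$, and $|B|\le1$ in the right half-plane. Fix $\eta\in(0,1)$ and an integer $j\ge1/\eta$, and put

$$\varphi(s)=B(as)\,s^j(1+s)^{-2j}.$$

The norm of $\varphi$ in the Hardy space $H^2$ of the right half-plane is bounded independently of $a$ and $B$. By the Paley–Wiener theorem, $\varphi$ is the Laplace transform of a function $\check\varphi$ with $\|\check\varphi\|_{L_2}\le C$. Therefore

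$$\Big|\int_0^\infty\rho\,v_a\varphi\,ds\Big|=\Big|\int_0^\infty F_a\check\varphi\,d\lambda\Big|\le Ca^{\nu/2}.$$

Let $\tau^{1-\eta}\le a\le a'$, where $a'<\min(1,\delta'/2)$ is small and fixed. The integrand on the left has one sign on $(\tau/a,\delta'/a)$, which contains $[1,2]$. The rest of the half-line contributes at most $M(\tau/a)^j+M(a/\delta')^j\le Ca$. Since $|v_a|\ge m$ on $[1,2]$, we obtain $\int_1^2|B(as)|\,ds/s\le Ca^{\nu/2}$. By Jensen's inequality,

$$\frac1{\log2}\int_1^2\log\frac1{|B(as)|}\,\frac{ds}s\ge\frac\nu2\log\frac1a-C .$$

Integrate this with respect to $da/a$ over $[\tau^{1-\eta},a']$, and use

$$\int_0^\infty\log\Big|\frac{s+1}{s-1}\Big|\frac{ds}s=\frac{\pi^2}2 .$$

For small $\tau$ the result is

$$\frac{\pi^2}2N\ge\frac\nu4(1-\eta)^2\log^2\frac1\tau-C\log\frac1\tau ,$$

with $C$ independent of $\tau$ and $N$. As $\eta$ was arbitrary, the theorem follows. ∎

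## 4. Application to the parabolic boundary control problem

We return to (1.1)–(1.3), assuming $d>0$ and (A1). Fix $T_0>0$, let $T\ge T_0$, and put $\delta=\min(T_0,1)$. A constant is called *uniform* if it depends only on $\alpha,c,\beta,L_0,m_0,T_0$ and the chosen exponents. Note that (A2) bounds $|z_1|$ and $|\theta|$ in terms of $\alpha$ and $c$.

Let $N(\tau,\delta')\le\infty$ be the number of switching points in $[T-\delta',T-\tau]$. We distinguish two types of optimal control.

**(I)** Some interval $(T-\delta',T)$ contains no switching point.

**(II)** We have $w(T,1)=z_1$, and for every $\delta'\in(0,T)$

$$\liminf_{\tau\to0}\frac{N(\tau,\delta')}{\log^2(1/\tau)}\ge\frac\beta{4\pi^2}.\tag{4.1}$$

To apply Section 3, we freeze the bounds at the final time. Write $q=\vartheta q_+(y)+(1-\vartheta)q_-(y)$ with $\vartheta(t)\in[0,1]$. Put

$$m_+=q_+(y(T))-\theta,\qquad m_-=\theta-q_-(y(T)),\qquad p_0=\sqrt\pi\,(y(T)-z_1),$$

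$$v(s)=\vartheta(T-s)\,m_+-\big(1-\vartheta(T-s)\big)m_-\quad(s<\delta),\qquad v(s)=0\quad(s\ge\delta),$$

and define $p$ by (3.1). At this stage $m_\pm$ need not be positive, but (3.3) holds with $M=\alpha+|\theta|$.

**Lemma 4.1:** *Let $\frac12<\kappa<\frac{1+\beta}2$. There are $C,L>0$ and $\delta_1\in(0,\delta]$ such that*

$$|\sqrt\pi\,\psi_0(s)-p(s)|\le Cs^\kappa\quad\text{on }(0,\delta],\tag{4.2}$$

$$|\sqrt\pi\,\psi(s)-p(s)|\le\tfrac12|p(s)|+Cs^\kappa\quad\text{a.e. on }(0,\delta_1],\tag{4.3}$$

*and (3.2) holds. Under (A2) these constants are uniform.*

Proof: The semigroup property gives

$$\int_0^1G(s,x)w(T,x)\,dx=\int_0^\delta k(s+\sigma)q(T-\sigma)\,d\sigma+\int_0^1G(s+\delta,x)w(T-\delta,x)\,dx .$$

The last term is Lipschitz in $s$, since $0\le w\le1$. The function $k(t)-(\pi t)^{-1/2}$ is Lipschitz on $(0,2\delta]$. The left side tends to $y(T)$ as $s\to0$, so it equals

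$$y(T)+\pi^{-1/2}\int_0^\delta\big[(s+\sigma)^{-1/2}-\sigma^{-1/2}\big]q(T-\sigma)\,d\sigma+O(s).$$

By (A1) and the Gaussian form of $G$,

$$\int_0^1G(s,x)z(x)\,dx=z_1-2\theta\sqrt{s/\pi}+O(s^{(1+\beta)/2}).$$

The integral of $(s+\sigma)^{-1/2}-\sigma^{-1/2}$ over $(0,\delta)$ is $-2\sqrt s+O(s)$. Hence

$$\sqrt\pi\,\psi_0(s)=p_0+\int_0^\delta\big[(s+\sigma)^{-1/2}-\sigma^{-1/2}\big]\big(q(T-\sigma)-\theta\big)d\sigma+O(s^{(1+\beta)/2}).$$

Formula (2.1), started at time $T-\delta$, together with $|q|\le\alpha$ and $0\le w\le1$, gives $|y(T-\sigma)-y(T)|\le C\sqrt\sigma$. Thus $|q(T-\sigma)-\theta-v(\sigma)|\le C\sqrt\sigma$. Replacing $q-\theta$ by $v$ therefore costs $O(s\log(2/s))$. This proves (4.2).

By (4.2) and (3.3), $|\psi_0(s)|\le C(|p_0|+\sqrt s)$. Gronwall's inequality in (2.4) gives the same bound for $\psi$. Using (2.4) and (3.3) again,

$$|\psi(s)-\psi_0(s)|\le C\sqrt s\,(|p_0|+\sqrt s)\le C'\sqrt s\,|p(s)|+C's .$$

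This proves (4.3). It follows that $\psi$ has the sign of $p$ wherever $s\le\delta_1$ and $|p|>2Cs^\kappa$, so Theorem 2.1 gives (3.2) on $(0,\delta_1]$. For $s>\delta_1$ the condition (3.2) is void if $L$ is large, because $|p|\le|p_0|+2M\sqrt\delta$. ∎

**Theorem 4.2:** *Let (A1) and (A2) hold, and let $T\ge T_0$. There is $\varepsilon>0$, depending only on $\alpha,c,\beta,L_0,m_0,T_0$, such that for $0<d<\varepsilon$ every optimal control is of type (II). In particular, no control with finitely many discontinuities is then optimal.*

Proof: Fix $\kappa=\frac12+\frac\beta4$ and $\nu=\frac\beta8$. Consider the quantity

$$D(a)=a^{-1/2}\int_0^{\delta/a}\rho(s)^2\,|\psi_0(as)|\,ds ,$$

which is determined by the residual $r$. Since $|p(s)|\le Cs^\kappa$ for $s\ge\delta$, (4.2) gives

$$\Big|\sqrt\pi\,D(a)-\int_0^\infty\rho^2|p_a|\,ds\Big|\le Ca^{\kappa-1/2}.\tag{4.4}$$

We first establish a criterion.

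(∗) *There are uniform $\varepsilon_1,a_1>0$ such that, if $d>0$ and $D(a)\le\varepsilon_1$ for one $a\le a_1$, then every optimal control is of type (II).*

Suppose $D(a)\le\varepsilon_1\le1$ and $a\le a_1\le1$. By (3.3) and (4.4),

$$a^{-1/2}|p_0|\le\int_0^\infty\rho^2\big(|p_a|+2M\sqrt s\big)ds\le C .$$

For small $a_1$ this gives $\alpha|y(T)-z_1|\le m_0/2$, and then $m_\pm\ge m_0/2$ by (A2). So Section 3 applies with uniform constants.

By (4.4), $E(a)\le C(\varepsilon_1+a_1^{\kappa-1/2})$. If $\varepsilon_1$ and $a_1$ are small enough, Theorem 3.4 yields $p_0=0$, that is $w(T,1)=z_1$, and shows that $E$ tends to zero at the origin.

The functions $v,p,E$ do not depend on $\kappa$. Since $E$ tends to zero, we may apply Theorem 3.4 again with any $\kappa\in(\frac12,\frac{1+\beta}2)$. Hence $\|F_a\|^2=O(a^\nu)$ for every $\nu<\beta/2$.

It suffices to prove (4.1) for $\delta'<\delta$. Whenever $N(\tau,\delta')$ is finite, Corollary 2 shows that $v$ takes only the values $m_+$ and $-m_-$ on $(\tau,\delta')$, with at most $N(\tau,\delta')$ jumps. Theorem 3.6 now gives (4.1), and (∗) is proved.

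Finally, (2.3) implies $D(a_1)\le Ca_1^{-3/4}d$. Take $\varepsilon=\varepsilon_1a_1^{3/4}/C$. ∎

When the error is not small, the following alternative holds.

**Theorem 4.3:** *Let $d>0$ and let (A1) hold.*

a) *Under (A2), either all optimal controls are of type (I) or all are of type (II).*

b) *Under (A2), type (II) persists under small changes of $T$ and small changes of $z$ in $L_2(0,1)$, among targets satisfying (A1), (A2) with the same $\beta,L_0,m_0$.*

c) *If $\theta<q_-(z_1)$ or $\theta>q_+(z_1)$, every optimal control is of type (I).*

Proof: Suppose that $\liminf_{s\to0}|p(s)|/\sqrt s>0$. Then $\psi$ has one strict sign near $s=0$, by (4.3), and the control is of type (I).

This proves c). Indeed, either $p_0\ne0$, or $y(T)=z_1$. In the second case $v$ has one sign on $(0,\delta)$ and is bounded away from zero there, so the lower limit is again positive.

a) If some optimal control is not of type (I), the lower limit is zero for that control. Then $p_0=0$ and $m_\pm\ge m_0$. Theorem 3.5 and (4.4) give $D(a)\to0$. By (∗), all optimal controls are of type (II).

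b) Take $T_0<T$. By the proof of a), there is $a\le a_1$ with $D(a)<\varepsilon_1$. By (2.3), $D(a)$ depends continuously on $r\in L_2(0,1)$.

The set of reachable final states is convex and compact in $L_2(0,1)$. It depends continuously on $T$ in the Hausdorff metric: a feasible flux can be restricted, or extended by zero, and feasible states are equicontinuous in time. The optimal final state is the projection of $z$ onto this set, so $r$ depends continuously on $(T,z)$. Thus $d>0$ and $D(a)<\varepsilon_1$ persist, and (∗) applies. ∎

Both types occur in the simplest heating problem.

**Corollary 3** *(uniform heating)***:** *Let $w_{\rm in}=0$ and $z\equiv\zeta\in(0,1)$, with arbitrary $\alpha,c>0$. Put $T^*=\sup\{T:d(T)>0\}\in(0,\infty]$. For small $T$ the optimal controls are of type (I). There is $T_1<T^*$ such that for all $T\in(T_1,T^*)$ they are of type (II), with $\beta=1$.*

Proof: (A1) and (A2) hold with $\theta=0$. For small $T$, (2.1) gives $w\le C\sqrt T<\zeta$. Then $d>0$ and $p_0\ne0$, so we have type (I).

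The function $d(T)$ is continuous. It does not increase, because insulation does not increase the distance from a constant. For large $T$ the flux $q\equiv\zeta/T$ is feasible, since its state satisfies $|w-\zeta t/T|\le\zeta/(3T)$. Thus $d(T)\to0$ as $T\to\infty$.

It follows that $d$ is positive on $(0,T^*)$ and tends to zero as $T\uparrow T^*$. Apply Theorem 4.2 with any $T_0<T^*$. ∎

In particular, the pairs $(T,z)$ satisfying (1.4), with $d>0$ and with optimal controls of type (II), form an open subset of $(0,\infty)\times C^2[0,1]$. For $w_{\rm in}=0$ this set is not empty.

## 5. Bodies of arbitrary shape

Section 3 uses only the singularity $t^{-1/2}$ of the kernel, which is the same in every dimension. Let $\Omega\subset\mathbb R^n$ be a bounded domain with $C^\infty$ boundary, and let $\zeta\in(0,1)$. We consider the problem

$$\|w(T,\cdot)-\zeta\|_{L_2(\Omega)}=\min!$$

subject to

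$$w_t=\Delta w,\qquad w(0,\cdot)=0,\qquad\partial_nw=\alpha[u(t)-w]\ \text{ on }\partial\Omega,\qquad0\le u(t)\le1 .$$

Again $d$ denotes the minimum.

Let $U(t)$ be the solution with $u=0$ and $U(0)=1$, and put $H(t)=\int_\Omega U(t)\,dx$. We use the heat content expansion for Robin conditions (see [1] and [5: Chapter 2]). As $t\to0$, there is a complete asymptotic expansion

$$H(t)\sim|\Omega|-\alpha|\partial\Omega|\,t+\frac{4\alpha^2|\partial\Omega|}{3\sqrt\pi}\,t^{3/2}+\sum_{j\ge4}h_jt^{j/2}.\tag{5.1}$$

**Theorem 5.1:** *There is $\varepsilon=\varepsilon(\Omega,\alpha,\zeta)>0$ such that, if $0<d<\varepsilon$, every optimal control is bang-bang with infinitely many switching points $t_1<t_2<\dots\to T$, and*

$$T-t_j\ge\exp\big(-(2\pi+o(1))\sqrt j\,\big).$$

*The condition $0<d<\varepsilon$ holds for a nonempty open set of final times.*

Proof: The spectral theorem gives $|H^{(j)}(t)|\le C_jt^{-j}$, with exponential decay at infinity. By the interpolation inequality for derivatives, (5.1) may therefore be differentiated term by term. With $A=\alpha^2|\partial\Omega|/\sqrt\pi$ we obtain

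$$\frac d{dt}\big(H''(t)-At^{-1/2}\big)=O(t^{-1/2})\qquad(t\to0).\tag{5.2}$$

Also $\langle U'(s),U'(\sigma)\rangle=H''(s+\sigma)$, so that $\|U'(s)\|\le Cs^{-1/4}$.

Extend $u$ by zero to negative times. Duhamel's formula gives

$$r:=w(T,\cdot)-\zeta=-\int_0^\infty U'(\sigma)\big(u(T-\sigma)-\zeta\big)d\sigma ,$$

and $\|w(T,\cdot)\|\le CT^{3/4}$. Hence a small $d$ forces $T\ge\delta$ for a fixed $\delta\in(0,1]$.

The switching function is

$$\psi(s)=-\langle U'(s),r\rangle=\int_0^\infty H''(s+\sigma)\big(u(T-\sigma)-\zeta\big)d\sigma .$$

For almost all $s\in(0,T)$, optimality gives $u(T-s)=0$ if $\psi(s)>0$, and $u(T-s)=1$ if $\psi(s)<0$. The function $\psi$ is analytic on $(0,\infty)$. It is not identically zero, since $\int_0^\infty\psi(s)(u(T-s)-\zeta)\,ds=d^2$. So $u$ is bang-bang, and its switching points can accumulate only at $T$.

Put $v(s)=(u(T-s)-\zeta)\mathbf 1_{(0,\delta)}(s)$, $m_+=1-\zeta$, $m_-=\zeta$ and $p_0=\psi(0)/A$. By (5.2), $\psi(s)=Ap(s)+O(s)$ on $(0,\delta]$, uniformly in $u$ and $T$. Since $p$ is uniformly bounded, (3.2) holds for every $\kappa\in(\frac12,1)$.

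From $|\psi(s)|\le Cs^{-1/4}d$ we get

$$E(a)\le C\big(a^{-3/4}d+a^{\kappa-1/2}\big).$$

Take $\kappa=\frac34$, choose $a$ small, and then choose $\varepsilon$ small. Theorem 3.4 shows that $E$ tends to zero at the origin. As before, it then gives $\|F_a\|^2=O(a^\nu)$ for every $\nu<\frac12$.

By Theorem 3.6 there are infinitely many switching points. Taking $\tau=T-t_j$ there gives $j\ge(\frac1{4\pi^2}-o(1))\log^2(T-t_j)$, which is the stated bound.

Finally, $d(T)$ is continuous. It tends to $\zeta|\Omega|^{1/2}$ as $T\to0$, and the control $u\equiv\zeta$ shows that it tends to zero as $T\to\infty$. ∎

Thus, under the hypotheses of Theorem 4.2 or Theorem 5.1, a numerical method with finitely many switching points, such as that of [8], cannot attain the optimum exactly.

Three points are left open. The threshold $\varepsilon$ is not explicit, because Lemma 3.3 uses compactness. We have proved no upper bound matching (4.1). We also make no claim in the borderline cases $\theta=q_\pm(z_1)$. After rescaling, these include the well-known test target $z(x)=\frac12(1-x^2)$ with $\alpha=1$ and $|u|\le1$ (see [4]).

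## REFERENCES

[1] VAN DEN BERG, M., DESJARDINS, S., and P. GILKEY: Functorality and heat content asymptotics for operators of Laplace type. Topol. Methods Nonlinear Anal. 2 (1993), 147–162.

[2] BERGOUNIOUX, M., and F. TRÖLTZSCH: Optimal control of linear bottleneck problems. ESAIM Control Optim. Calc. Var. 3 (1998), 235–250.

[3] CHRISTOF, C.: A bang-bang solution with infinitely many switching points for a parabolic boundary control problem with terminal observation. arXiv:2506.12768 (2025).

[4] DHAMO, V., and F. TRÖLTZSCH: Some aspects of reachability for parabolic boundary control problems with control constraints. Comput. Optim. Appl. 50 (2011), 75–110.

[5] GILKEY, P. B.: Asymptotic Formulae in Spectral Geometry. Boca Raton: Chapman & Hall/CRC 2004.

[6] NEWMAN, D. J.: Rational approximation to $|x|$. Michigan Math. J. 11 (1964), 11–14.

[7] POPOV, V. M.: Absolute stability of nonlinear systems of automatic control. Autom. Remote Control 22 (1962), 857–875.

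[8] TRÖLTZSCH, F.: The generalized bang-bang principle and the numerical solution of a parabolic boundary-control problem with constraints on the control and the state. ZAMM 64 (1984), 551–556.

[9] TRÖLTZSCH, F.: On duality and the maximum principle for continuous linear programming problems. Z. Anal. Anwendungen 4 (1985), 525–535.

[10] TRÖLTZSCH, F., and D. WACHSMUTH: On the switching behavior of sparse optimal controls for the one-dimensional heat equation. Math. Control Relat. Fields 8 (2018), 135–153; arXiv:1705.03191.

[11] YOMDIN, Y.: The geometry of critical and near-critical values of differentiable mappings. Math. Ann. 264 (1983), 495–515.
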